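\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Stochastic Consensus from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Macault's model of opinion exchange, each agent of a finite undirected
network holds an urn of black and white balls, which is reinforced by the
draws of her neighbors. We give a short proof of the main result on this
model. All proportions converge almost surely, and they share one limit if
the network is connected. If moreover there are at least two agents, both
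colors are present at the start, and simultaneous draws are independent
given the past (pairwise independence suffices), then this limit has full
support on $[0,1]$. All three statements come from one inequality, obtained
by expanding a square. The only substantial tool is the convergence theorem
for nonnegative supermartingales.
\end{abstract}

\maketitle

\section{Introduction}

A false story can circulate among people who find it only mildly plausible,
because a listener hears the story and not the speaker's degree of belief.
The averaging model of \citet{DG74} leaves no room for this effect: agents
report their beliefs exactly, and the initial beliefs determine the outcome.

\citet{M22} proposed a variant in which a belief is an urn and a message is a
ball drawn from it. The main result of that paper has three parts, its
Theorems 1, 3 and 4. Beliefs converge; on a connected network they converge
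to a consensus; and when initial signals are noisy, the consensus can fall
anywhere in $[0,1]$. The difficulty is that urns of different degrees grow at
different speeds, so that the natural proportions are not martingales.

\subsection{Contribution}

We prove the three parts, for arbitrary nonempty initial urns, from one
observation. Weight each urn by its size and measure the squared distance
from the current beliefs to an \emph{arbitrary fixed} opinion $x$. After a
correction of order $1/t$, this distance is a supermartingale, and
disagreement between neighbors pushes it down.

The freedom to choose $x$ does the rest. Since the distance to every $x$
converges, beliefs converge to a consensus. Since the distance to a given $x$
can be made small with positive probability, and does not grow in expectation
afterwards, $x$ lies in the support. No differential equation, eigenvalue or
rate of synchronization is needed, and the average belief requires no
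separate analysis. The proof is contained in Section~\ref{se:results}.

\subsection{Literature}

\citet{M22} argues by stochastic approximation, using a theorem of
\citet{KY03} and the graph Laplacian. That theorem gives convergence to an
invariant set. Here the consensus states form a segment, so convergence to a
point calls for a further argument. For the support, \citet{M22} uses the
notion of attainability of \citet{B99}, and the arXiv text stops before the
step from attainable points to points of the support. We keep the plan of
first reaching a point and then staying near it, and our inequality supplies
both of these missing steps.

A second line of work proves synchronization by splitting the state into an
average, which is a martingale, and a deviation, which is shown to vanish.
\citet{DLM14} and \citet{CDLM19} do so for mean-field interaction, the latter
treating the squared deviation as an almost supermartingale. \citet{ACG17} do
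so for reinforced processes on a network, through the spectral decomposition
of the interaction matrix. Closest to our setting, \citet{KS19} prove almost
sure consensus for the present urn dynamics on regular graphs, by combining a
martingale, spectral variance estimates and a quasi-martingale argument.
\citet{Me23} obtains consensus in $L^2$ for a related model of pairwise
conversations by estimating products of random matrices. \citet{DKS26} study
a broad class of reinforced systems written as stochastic approximation
schemes, and obtain random limits under structural assumptions. We know of no
earlier complete proof of full support for the present model.

Our tools are classical. Supermartingale inequalities with a dissipation term
are the subject of \citet{RS71}, and quadratic Lyapunov functions were
applied to noisy consensus algorithms by \citet{HM09}. Deducing the
convergence of a sequence from that of its distances to all points of a
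target set is the argument of \citet{O67}. Its probabilistic form is known as
stochastic quasi-Fej\'er monotonicity; see \citet{CP15}. What we add is a
function for which this method applies directly to urns of unequal speeds,
and the use of the same function to obtain the support.

\section{The Model}

\subsection{Network and signals}

Agents are the $N$ vertices of a finite simple undirected graph $G=(V,E)$. We
write $j\sim i$ when $i$ and $j$ are neighbors, and $d_i$ for the degree of
$i$. Each agent starts with an urn holding a finite, nonzero number of balls,
each black or white.

In \citet{M22}, each urn starts with one ball, independently white (a correct
signal) with probability $\alpha$ and black otherwise. We call this the
\emph{signal initialization}. Unless it is mentioned, the initial urns are
arbitrary and deterministic. Results for random initial urns follow by
conditioning on them.

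\subsection{Beliefs and communication}

In each round $t=1,2,\dots$, every agent draws a ball uniformly from her urn,
shows it and puts it back. She then adds to her urn a copy of each ball shown
by a neighbor. Given the past, the draws of a round are independent.

Independence is used only for the support. The worked example of \citet{M22}
has independent draws, but the text there asks only for pairwise
independence. Section~\ref{se:pair} covers that reading as well.

\subsection{Example}

Take the path $1\sim2\sim3$, with one black ball in urn 1 and one white ball
in each of the others. After one round, the proportions of black balls are
$1/2$, $1/3$ and $0$. The pooled proportion is $2/7$ and its expected next
value is $19/66$, so it is not a martingale. Also, agent 3 cannot draw black
in round 2: a color must travel through the network before everyone can draw
it.

\section{Results}\label{se:results}

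\subsection{Urn dynamics}

After round $t$, urn $i$ holds $S_i^t=S_i^0+d_it$ balls, of which a
proportion $Z_i^t$ is black. Let $X_i^t$ be the indicator that agent $i$
draws black in round $t$, and let $\F_t$ be generated by the history through
round $t$. Then $\Ex[X_i^{t+1}\mid\F_t]=Z_i^t$, and counting black balls
gives
\begin{equation}\label{eq:dyn}
Z_i^{t+1}=Z_i^t+\frac{\Delta_i^t}{S_i^{t+1}},
\qquad\text{where}\quad
\Delta_i^t=\sum_{j\sim i}\bigl(X_j^{t+1}-Z_i^t\bigr).
\end{equation}
For $t\ge1$ and $x\in[0,1]$, define the distance to $x$ and the disagreement
by
\[
M^t(x)=\frac1t\sum_{i\in V}\Bigl[S_i^t(Z_i^t-x)^2+d_i\Bigr],
\qquad
D^t=\sum_{\{i,j\}\in E}(Z_i^t-Z_j^t)^2 .
\]

\begin{lemma}\label{le:key}
For all $t\ge1$ and $x\in[0,1]$,
\[
\Ex\bigl[M^{t+1}(x)\mid\F_t\bigr]\le M^t(x)-\frac{2D^t}{t+1}.
\]
\end{lemma}

\begin{proof}
Expanding the square by means of \eqref{eq:dyn},
\[
S_i^{t+1}(Z_i^{t+1}-x)^2
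=S_i^{t+1}(Z_i^t-x)^2+\frac{(\Delta_i^t)^2}{S_i^{t+1}}
+2(Z_i^t-x)\Delta_i^t .
\]
Since $S_i^t\ge d_it$ and $|\Delta_i^t|\le d_i$, we have
$S_i^{t+1}\le\frac{t+1}{t}S_i^t$ and $(\Delta_i^t)^2/S_i^{t+1}\le d_i/t$. Add
$d_i$ to both sides, sum over $i$ and divide by $t+1$:
\begin{equation}\label{eq:path}
M^{t+1}(x)\le M^t(x)+\frac{2}{t+1}\sum_{i\in V}(Z_i^t-x)\Delta_i^t .
\end{equation}
Now $\Ex[\Delta_i^t\mid\F_t]=\sum_{j\sim i}(Z_j^t-Z_i^t)$. In the conditional
expectation of the last sum, the edge $\{i,j\}$ therefore contributes
\[
(Z_i^t-x)(Z_j^t-Z_i^t)+(Z_j^t-x)(Z_i^t-Z_j^t)=-(Z_i^t-Z_j^t)^2 .\qedhere
\]
\end{proof}

\subsection{Convergence of beliefs}

\begin{theorem}\label{th:conv}
On any finite graph $G$, each $Z_i^t$ converges almost surely. If $G$ is
connected, all agents have almost surely the same limit $\bar Z$.
\end{theorem}

\begin{proof}
The urn of an isolated agent never changes, and components can be treated
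separately. So let $G$ be connected with $N\ge2$; in particular all
$d_i\ge1$.

By Lemma~\ref{le:key}, each $M^t(x)$ is a nonnegative supermartingale, and
$\Ex\sum_{t\ge1}2D^t/(t+1)\le\Ex M^1(0)<\infty$. Hence, almost surely,
$M^t(x)$ converges for every rational $x\in[0,1]$ and, since the harmonic
series diverges, $\liminf_tD^t=0$. Fix such an outcome.

By compactness, $Z^t=(Z_i^t)_{i\in V}$ has a limit point whose coordinates
agree across every edge. As $G$ is connected, this point is
$(\zeta,\dots,\zeta)$ for some $\zeta\in[0,1]$. Let $z$ be any limit point of
$Z^t$. Since $S_i^t/t\to d_i$, computing $\lim_tM^t(x)$ along the two
subsequences gives
\[
\sum_{i\in V}d_i(z_i-x)^2=\sum_{i\in V}d_i(\zeta-x)^2
\qquad\text{for all rational }x\in[0,1].
\]
Letting $x\to\zeta$ yields $z_i=\zeta$ for all $i$. Thus the bounded sequence
$Z^t$ has only one limit point, and converges to $(\zeta,\dots,\zeta)$.
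\end{proof}

\subsection{Support of the consensus}

\begin{theorem}\label{th:supp}
Let $G$ be connected with $N\ge2$. If each color is initially present in at
least one urn, then the law of $\bar Z$ has full support on $[0,1]$. The same
holds under the signal initialization for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
The second claim follows from the first, since the signals include both
colors with positive probability.

Fix $x\in(0,1)$. By Theorem~\ref{th:conv}, $M^t(x)\to2|E|(\bar Z-x)^2$ almost
surely. Lemma~\ref{le:key} and Fatou's lemma then give
\begin{equation}\label{eq:stay}
2|E|\;\Ex\bigl[(\bar Z-x)^2\mid\F_t\bigr]\le M^t(x).
\end{equation}
It is therefore enough to find, for each $\varepsilon>0$, a time $t$ at which
$M^t(x)<\varepsilon^2$ with positive probability. Indeed, \eqref{eq:stay}
then forces $\Prob(|\bar Z-x|<\varepsilon)>0$, and the support is closed.

Split the first $t$ rounds into two phases. Black is \emph{favored} in the
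first $\lfloor xt\rfloor$ rounds, and white in the others. Let $A_t$ be the
event that, in each of these $t$ rounds, every agent whose urn contains the
favored color draws it. By independence, $\Prob(A_t)>0$.

Balls are never removed, so the favored color is present somewhere when its
phase begins. On $A_t$ it spreads in each round to all neighbors of the urns
that contain it. Hence everyone draws it in all but at most $N$ rounds of the
phase. So on $A_t$, urn $i$ ends with $d_ixt+O(1)$ black balls out of
$d_it+O(1)$, where the constants depend only on $G$ and the initial urns.
Thus $Z_i^t=x+O(1/t)$ and $M^t(x)=O(1/t)$ on $A_t$, and any large $t$ will
do.
\end{proof}

This completes the proof of the main result.

\section{Limit Distribution}

We add two complements. Throughout this section, $G$ is connected and
$N\ge2$.

\subsection{Pairwise independent draws}\label{se:pair}

Lemma~\ref{le:key}, Theorem~\ref{th:conv} and \eqref{eq:stay} hold whatever
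the dependence between the draws of a round. Full support does not. Two
neighbors who start with one ball each, of opposite colors, can be coupled so
that they always draw opposite colors, and then $\bar Z=1/2$. Pairwise
independence is enough, however.

\begin{proposition}
Theorem~\ref{th:supp} remains true if the draws of each round are only
pairwise independent given the past.
\end{proposition}

\begin{proof}
Fix $x\in(0,1)$. Only the events $A_t$ need replacing. We build one infinite
history whose initial segments all have positive probability, starting from
any possible first round. Given its first $t$ rounds, put
\[
w_j=\sum_{i\sim j}(x-Z_i^t),\qquad
Y=\sum_{j\in V}w_jX_j^{t+1},\qquad
g^t=\max Y-\Ex Y\ge0 .
\]
Moments are conditional on these $t$ rounds, and the maximum is over outcomes
of positive conditional probability. Continue the history with a maximizing
outcome. The edge computation in Lemma~\ref{le:key} gives
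$\sum_i(Z_i^t-x)\Delta_i^t=-D^t-(Y-\Ex Y)$. Along our history,
\eqref{eq:path} thus reads
\[
M^{t+1}(x)\le M^t(x)-\frac{2(D^t+g^t)}{t+1}.
\]
So there is a subsequence along which $D^t+g^t\to0$ and
$Z^t\to(\zeta,\dots,\zeta)$ for some $\zeta$.

Suppose $\zeta<x$. Along the subsequence, $w_j\to d_j(x-\zeta)>0$. Hence
eventually $Y\ge0$, and $\Ex Y>0$ because some urn contains a black ball.
From $\Ex[Y^2]\le(\max Y)\,\Ex Y$ and pairwise independence,
\[
g^t\ge\frac{\operatorname{Var}Y}{\Ex Y}
=\frac{\sum_jw_j^2Z_j^t(1-Z_j^t)}{\sum_jw_jZ_j^t}
\ge\min_jw_j(1-Z_j^t).
\]
The right side has a positive limit, a contradiction. If $\zeta>x$, the same
argument applies to $\sum_j(-w_j)(1-X_j^{t+1})$, which is a weighted count of
white draws and differs from $Y$ by a constant. So $\zeta=x$, and
$M^t(x)\to0$ along the subsequence. We conclude by \eqref{eq:stay} as before.
\end{proof}

\subsection{Mean and atoms}

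Consider the signal initialization with $\alpha\in(0,1)$. Induction in
\eqref{eq:dyn} gives $\Ex Z_i^t=1-\alpha$ for all $i$ and $t$, so
$\Ex\bar Z=1-\alpha$. The limiting belief in the true state therefore has
mean $\alpha$, as the simulations of \citet{M22} suggest. The beta law
conjectured there cannot hold exactly for the unconditional distribution,
because unanimous signals give $\Prob(\bar Z=0)\ge\alpha^N$ and
$\Prob(\bar Z=1)\ge(1-\alpha)^N$.

\section{Future Work}

Our argument locates the support of $\bar Z$ but does not identify its law
given the initial urns. It also uses the symmetry of the network, when the
two ends of an edge are paired in Lemma~\ref{le:key}. It would be useful to
have an equally short treatment of directed networks.

\end{document}
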